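# Do Selfish Electric Vehicles Settle? Generic Convergence and Undecidability of Best Responses in Smart Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing game of Etesami, Saad, Mandayam and Poor, each electric vehicle (EV) chooses a route, a charging station, and a real amount of energy to buy or sell. The game has an exact potential, and its load-balancing guarantees concern Nash equilibria. We ask whether EVs that best respond one at a time approach these equilibria. For convex differentiable pricing functions, we show that every best-response sequence in which no EV stops updating has finitely many accumulation points. Suppose further that the reciprocal service rates avoid finitely many hyperplanes and that EVs do not reroute without gain. Then routes and stations freeze after a bounded number of rounds, and every such sequence converges to an equilibrium. The exceptional rates cannot be ignored. We construct a single game, with linear latencies and quadratic pricing, in which it is undecidable whether round-robin best responses converge from a given rational profile. Every equilibrium of this game removes almost all of a large deficit at one station, but the nonconvergent runs that we construct never serve that station.

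## 1. Introduction

A fleet of EVs can relieve a power grid by charging where energy is abundant and discharging where it is scarce. Etesami, Saad, Mandayam and Poor [1] model this as a game in which drivers weigh road congestion, queues, battery risk and energy prices. They show that the game has an exact potential, and they study the social cost and load balance of its Nash equilibria (NE). The grid benefits from such results only if daily commuting leads to an equilibrium.

In [1], convergence is treated as a consequence of the potential. That inference is valid in finite games. Here, however, an action has a discrete part and a continuous part. An EV can move its whole load to another station for an arbitrarily small gain, so a convergent potential does not force convergent play. We therefore ask: *do the EVs ever stop changing stations, and can a grid operator tell?*

**Related Work:** Improvement paths terminate in finite congestion and potential games [2,3]. With infinite action sets and a bounded potential, paths whose steps each gain a fixed amount terminate at approximate equilibria [3]. See [4] for algorithms with mixed-integer actions, and [5] for equilibrium existence in congestion games with variable demands.

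Exact best responses amount to block coordinate descent on the potential. Powell [6] showed that this method can cycle without approaching a stationary point, and our nonconvergent runs are of the kind he discovered. The standard positive results assume uniqueness or generalized convexity in the block subproblems, together with bounded gaps between updates [7]. Convergence results for aggregative games use single-valued best replies [8,9], and Kukushkin [10] studies which topological assumptions let best-response paths reach an equilibrium. In the EV game the action sets are disconnected and best replies can be multivalued.

The closest generic result that we know is due to Swenson, Murray and Kar [11]. It concerns continuous-time dynamics in almost every finite potential game, from almost every initial condition. On the negative side, follow-the-regularized-leader can oscillate despite a potential [12], and replicator dynamics on general matrix games are Turing complete [13]. Neither result concerns best responses. We borrow two standard devices: storing counters in the exponents of real numbers, as for piecewise affine systems [14], and realizing pairwise interactions by crossing routes [15].

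**Contributions and Organization:** We first prove that, for convex differentiable pricing and generic service rates, best responses converge to an NE from *every* initial profile and under *every* order in which no EV stops updating. The gaps between updates may be unbounded. The only tie-breaking assumption is that an EV does not reroute without gain. The proof rests on a rigidity property of marginal pricing: a run of costless moves that involves every EV is determined by who goes where.

We then show that, for exceptional service rates, the dynamics can simulate any counter machine. This happens with the linear latencies and quadratic pricing studied in [1], with one update per EV per day in a fixed order, and with a unique best response at every step.

Section 2 gives the model and a three-vehicle example. Section 3 describes the accumulation points, and Section 4 proves generic convergence. Section 5 proves undecidability, and Section 6 concludes. Two technical lemmas are proved in the Appendix.

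## 2. System Model and Problem Formulation

We use the model of [1]. A set $\mathcal N$ of $n$ EVs travels on a finite directed network with $m$ charging stations on its roads. Road $e$ has latency function $c_e$. Station $j$ has service rate $\sigma_j>0$, ground load $g_j$, and pricing function $f_j$. Throughout, **each $f_j$ is convex and differentiable**.

EV $i$ has battery level $b_i\in[\underline b_i,\bar b_i]$, where $0<\underline b_i<\bar b_i$. Its action $a_i=(P_i,q_i,l_i)$ consists of a path from its origin to its destination, a station on that path, and a load $l_i\in I_i:=[\underline b_i-b_i,\bar b_i-b_i]$. Let $n_e$ be the number of EVs on road $e$, let $\mathcal Q_j$ be the set of EVs at station $j$, and let $L_j:=\sum_{i\in\mathcal Q_j}l_i$. With $j=q_i$, the cost of EV $i$ is
$$
C_i(a)=\sum_{e\in P_i}c_e(n_e)+\frac{|\mathcal Q_j|}{\sigma_j}+\ln\frac{\bar b_i}{b_i+l_i}+f_j(L_j-g_j)-f_j(L_j-l_i-g_j).
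$$
By the proof of [1, Theorem 1], a unilateral deviation changes the deviator's cost by exactly the change in
$$
\Phi(a)=\sum_e\sum_{x=1}^{n_e}c_e(x)+\sum_j\Big[\frac{|\mathcal Q_j|(|\mathcal Q_j|+1)}{2\sigma_j}+f_j(L_j-g_j)\Big]+\sum_i\ln\frac{\bar b_i}{b_i+l_i}.
$$
The profile space is compact, and $C_i$ and $\Phi$ are continuous. If the other EVs at station $j$ have total load $s$, strict convexity gives EV $i$ a unique optimal load there, denoted by $R_{ij}(s)$.

**Definition 1.** In a *best-response sequence*, at each step one EV replaces its action by one of minimum cost. If it keeps its station and its route is still a cheapest route through that station, it keeps the route. Other ties are broken arbitrarily. The sequence is *fair* if every EV updates infinitely often. A *round* is a run of consecutive steps that ends as soon as every EV has updated.

**Example 1.** Take two stations with $f_j(x)=x^2$, $g_j=0$, $\sigma_1=4$ and $\sigma_2=1$, and let all latencies be zero. EVs $X$ and $Y$ can reach only station 1. Their battery levels are $2/3$ and $1/2$, with bounds $[1/4,2]$. EV $V$ can reach both stations and has level $1/4$, with bounds $[1/4,1/2]$.

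Write the loads of $X$ and $Y$ as $x$ and $\frac12+y$. If $|x+y|<1/4$, the optimal load of $V$ is $1/4$ at either station, and station 1 costs it $(x+y)/2$ more than station 2.

Start with $V$ charging $1/4$ at station 1 and $0<y<1/4$. Repeat the order $X,V,Y,V$. First, $X$ solves
$$
2\big(x+y+\tfrac34\big)=\frac1{2/3+x},
$$
so $-y<x<0$ and $V$ leaves. Next, $Y$ solves
$$
2\big(x+y'+\tfrac12\big)=\frac1{1+y'},
$$
so $0<y'<-x$ and $V$ returns. The map $y\mapsto y'$ is continuous and $0<y'<y$. Hence $x,y\to0$, while $V$ changes station at each of its turns. Neither accumulation point is an NE: $X$ can improve when $V$ is absent, and $Y$ can improve when $V$ is present.

**Remark 1.** Example 1 shows that the convergence assertion following [1, Theorem 1] needs an additional hypothesis. So does the one in [1, Theorem 6], because the prospect-theoretic cost equals $C_i$ up to a constant when the ground loads are identically zero. The existence of equilibria is unaffected.

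## 3. Accumulation Points of the Best-Response Dynamics

The *charging state* of a profile is $z=(q_i,l_i)_{i\in\mathcal N}$. We allow charging states with arbitrary station assignments, whether or not the network permits them. EV $i$ is *content* in $z$ if $l_i=R_{iq_i}(L_{q_i}-l_i)$.

**Definition 2.** A *chain* of length $r$ is a sequence of charging states $z^0,\dots,z^r$ with *movers* $i_1,\dots,i_r$, such that $z^{t-1}$ and $z^t$ differ at most in component $i_t$, and $i_t$ is content in both. Its *pattern* lists the movers and the station assignments of all its states.

Chains do not depend on the network, the latencies or the service rates. A chain step in which the mover keeps its station changes nothing, since its optimal load is unique.

Chains arise as limits. Suppose that best-response steps $a^\nu\to\tilde a^\nu$ of EV $i$ have gains tending to zero, with $a^\nu\to a$ and $\tilde a^\nu\to\tilde a$. By continuity,
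$$
a_i\text{ and }\tilde a_i\text{ are both best responses to }a_{-i}=\tilde a_{-i}.\tag{1}
$$
In particular, the charging states of $a$ and $\tilde a$ form a chain step.

**Lemma 1 (Rigidity).** *Two chains coincide if they have the same pattern and give the same loads to the EVs that are never movers.*

*Proof.* Let $l=R_{ij}(s)$ and $l'=R_{ij}(s')$, and put $L=s+l$ and $L'=s'+l'$. If $l>l'$, then $l$ is not the left endpoint of $I_i$ and $l'$ is not the right endpoint. The optimality conditions give
$$
f_j'(L-g_j)\le\frac1{b_i+l}<\frac1{b_i+l'}\le f_j'(L'-g_j),
$$
so $L<L'$. This implication and its mirror image yield
$$
L\ge L'\ \Rightarrow\ l\le l',\qquad\quad \operatorname{sign}(s-s')=\operatorname{sign}(L-L').\tag{2}
$$

Fix a station $j$, and let $\Delta_t$ be the difference between its total loads in the two chains at time $t$. This difference changes only when a mover arrives at $j$ or leaves it. In both cases, the totals without and with the mover have the form $s$ and $s+R_{ij}(s)$. By (2), the sign of $\Delta_t$ is constant. By symmetry, assume $\Delta_t\ge0$ for all $t$.

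Consider an EV that starts at $j$. If it is never a mover, its two initial loads agree. Otherwise, just before its first move it is content at $j$ with its initial load, so the difference of its initial loads is nonpositive by (2). These differences sum to $\Delta_0\ge0$, so all of them vanish. Thus the initial states agree. The pattern and the functions $R_{ij}$ determine the remaining states. ∎

Rounds may be arbitrarily long, so we cannot simply pass to the limit one step at a time. The next lemma removes this difficulty.

A *segment* is a finite best-response sequence, and its *drop* is the decrease of $\Phi$ along it. For nonempty $S\subseteq\mathcal N$, an *$S$-round* is a segment in which only EVs of $S$ update and which ends as soon as all of them have done so.

**Lemma 2 (Compression).** *There are integers $J_k,K_k$, depending only on $k,n,m$, with the following property. Let $|S|=k$, and let $\pi_1,\pi_2,\dots$ be segments in which only EVs of $S$ update. Suppose that their drops tend to zero, and that their first and last charging states converge to $z$ and $z'$.*

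*(a) If every $\pi_\nu$ is an $S$-round, some chain from $z$ to $z'$ has length at most $J_k$ and set of movers exactly $S$.*

*(b) In any case, some chain from $z$ to $z'$ has length at most $K_k$ and all movers in $S$.*

*Proof.* We use induction on $k$, starting with $J_0=K_0=0$. Since $\Phi$ never increases, subsegments of the $\pi_\nu$ also have vanishing drops.

(a) An $S$-round consists of the first updates of the $k$ EVs, separated by $k-1$ possibly empty subsegments. The last EV to update appears in none of these subsegments. Pass to a subsequence on which the order of first updates is fixed and the profiles just before and after them converge. Apply (1) to the first updates, and part (b) for $k-1$ to the subsegments. This proves (a) with $J_k=k+(k-1)K_{k-1}$.

(b) Cut $\pi_\nu$ into consecutive $S$-rounds, followed by a remainder in which some EV of $S$ does not update. Pass to a subsequence on which this EV is fixed. If infinitely many $\pi_\nu$ contain no $S$-round, the induction hypothesis applies.

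Otherwise, we may assume that the charging states at both ends of the last $S$-round converge. Call the first of these limits $\hat z$. By (a) and the induction hypothesis, a chain of length at most $J_k+K_{k-1}$, with movers in $S$, leads from $\hat z$ to $z'$. It remains to join $z$ to $\hat z$.

Let $F$ be the set of states that agree with $z$ outside $S$ and start a chain of length at most $J_k$ whose set of movers is $S$. Let $E\subseteq F\times F$ consist of the pairs joined by such a chain. By Lemma 1, $|F|$ is at most the number $N_k$ of patterns of length at most $J_k$.

By (a), every limit, as $\nu\to\infty$, of starting states of the $S$-rounds of $\pi_\nu$ lies in $F$. Likewise, every limit of pairs of consecutive starting states lies in $E$. By compactness, the largest distances of these states and pairs from $F$ and $E$ tend to zero.

Fix a sufficiently large $\nu$ and replace each starting state by its nearest point in $F$. We obtain a walk from $z$ to $\hat z$ in the finite digraph $(F,E)$. After deleting cycles, it has fewer than $N_k$ arcs. Hence $K_k=N_kJ_k+K_{k-1}$ suffices. ∎

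Let $\Lambda$ be the set of initial states of chains of length at most $J_n$ in which every EV is a mover. By Lemma 1, $\Lambda$ is finite. Let $A_\Lambda$ be the finite set of profiles whose charging state lies in $\Lambda$. Neither set depends on the latencies or the service rates.

**Theorem 1.** *For convex differentiable pricing functions, all accumulation points of a fair best-response sequence lie in the finite set $A_\Lambda$. The sequence converges if and only if it has finitely many station changes, and in that case its limit is an NE.*

*Proof.* The potential converges along the sequence. Hence the drop of the round starting at time $t$ tends to zero as $t\to\infty$, and Lemma 2(a) gives the first assertion.

A convergent sequence has finitely many station changes. Conversely, suppose that the stations are eventually fixed. Travel costs take finitely many values, so by Definition 1 a route change at a fixed station gains at least some constant $\delta_0>0$. Thus the routes are eventually fixed too.

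By (1), every limit of steps is now a chain step that keeps its station, so the step sizes tend to zero. A sequence in a compact space with vanishing steps and finitely many accumulation points converges. Every EV best responds at profiles arbitrarily close to the limit, so the limit is an NE. ∎

## 4. Convergence for Generic Service Rates

The service rates influence which stations the EVs choose, but they do not move the set $A_\Lambda$. We can therefore use them to break all relevant ties at once.

**Theorem 2.** *Fix all data of the game except the service rates, with convex differentiable pricing functions. There is a finite union of hyperplanes $\mathcal H\subset\mathbb R^m$ such that the following hold whenever $(1/\sigma_1,\dots,1/\sigma_m)\notin\mathcal H$.*

*(i) There is a number $T$, depending only on the game, such that no best-response sequence has a route or station change after its first $T$ rounds.*

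*(ii) Every fair best-response sequence converges to an NE.*

*Proof.* Fix $a\in A_\Lambda$ and an EV $i$. Its minimum cost with a given route and station $j$ is $k/\sigma_j+\theta$, where $k=|\mathcal Q_j\setminus\{i\}|+1$ and $\theta$ does not depend on the rates. A tie between options with stations $j\ne j'$ therefore reads
$$
\frac{k}{\sigma_j}-\frac{k'}{\sigma_{j'}}=\theta'-\theta,\qquad k,k'\ge1.
$$
Let $\mathcal H$ be the union of these finitely many hyperplanes. Outside $\mathcal H$,
$$
\text{at each }a\in A_\Lambda,\text{ all best responses of a given EV use the same station.}\tag{3}
$$

Suppose that (i) fails. Then for each $\nu$, some sequence has a route or station change after its first $2\nu$ rounds. Among these rounds, some consecutive pair has total drop at most $(\max\Phi-\min\Phi)/\nu$. Let $\pi_\nu$ be the first round of that pair. Every profile of $\pi_\nu$ starts a round contained in the pair. By Lemma 2(a) and compactness, the profiles of $\pi_\nu$ approach $A_\Lambda$ uniformly.

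For large $\nu$, the segment $\pi_\nu$ has no station change, since otherwise (1) would contradict (3). It has no route change either, because its drop is below $\delta_0$. By (1), its largest step tends to zero. Along a subsequence, all profiles of $\pi_\nu$ therefore converge uniformly to one profile $a^*\in A_\Lambda$. Each EV best responds during $\pi_\nu$, so $a^*$ is an NE.

Fix the routes and stations of $a^*$. Then $\Phi$ is a differentiable, strictly convex function of the loads on a box. The loads of $a^*$ are optimal in each coordinate, so they form its unique minimizer. Consequently, the neighborhoods
$$
\mathcal U_\delta=\{a:\ a\text{ has the routes and stations of }a^*,\ \ \Phi(a)<\Phi(a^*)+\delta\}
$$
shrink to $a^*$ as $\delta\downarrow0$.

By (3) and continuity, for small $\delta$ every best response from $\mathcal U_\delta$ keeps its station. It also keeps its route, which is a cheapest route through that station regardless of the loads. Since $\Phi$ does not increase, no sequence leaves $\mathcal U_\delta$. But for large $\nu$ in the subsequence, the $\nu$th sequence enters $\mathcal U_\delta$ within its first $2\nu$ rounds. This contradicts its later change and proves (i). Part (ii) follows from Theorem 1. ∎

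The bound $T$ is uniform over initial profiles and update orders, even if some EVs update arbitrarily more often than others. The proof gives no numerical value for it.

**Remark 2.** An operator need not alter the service rates. Suppose that station $j$ charges a fixed access fee $\phi_j$. This adds $\sum_i\phi_{q_i}$ to the potential, leaves $\Lambda$ unchanged, and adds $\phi_j-\phi_{j'}$ to each tie equation. Hence, for any service rates and any $\varepsilon>0$, fees drawn once, independently and uniformly from $[0,\varepsilon]$, give both conclusions of Theorem 2 with probability one.

## 5. Undecidability for Exceptional Service Rates

We now consider *round-robin* dynamics, in which every EV updates once a day in a fixed order.

We use Minsky's theorem [16]: there is a machine with finitely many nonnegative integer counters, using increments, decrements and zero tests, for which halting on input $(N,0,\dots,0)$ is undecidable. We put this machine in the following form. Counters take values in $\mathbb Z+\frac12$. A transition $\tau=(p,o,p')$ leads from state $p$ to state $p'$ and performs an operation $o\in\{\kappa^+,\kappa^-\}$, which adds $\pm1$ to a counter $\kappa$. Every state other than the halting state $p_H$ has either

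- one outgoing transition, or
- two outgoing transitions, with operations $\kappa^+$ and $\kappa^-$ for the same $\kappa$. The first is taken if counter $\kappa$ is positive, and the second otherwise.

To obtain this form, store a value $r$ as $r-\frac12$, and implement a zero test by a two-way state followed by the inverse operation. We may assume that the initial state $p_0\ne p_H$ has no incoming transition. Call the resulting machine $\mathfrak M$.

**Theorem 3.** *For every integer $\Gamma\ge2$ there is an EV game with rational data on an acyclic network, with latencies $c_e(x)=a_ex+b_e$ where $a_e,b_e\ge0$, with $f_j(x)=x^2$ and $\sigma_j=1$ for all $j$, and with a station $\star$ of ground load $g_\star=-\Gamma$. There are also an order of the EVs and a computable family of rational profiles $a^N$ such that:*

*(i) Every NE satisfies $0<L_\star-g_\star\le1/2$.*

*(ii) In the round-robin dynamics from $a^N$, the updating EV always has a unique best response.*

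*(iii) If $\mathfrak M$ halts on input $N$, these dynamics converge to an NE.*

*(iv) Otherwise they do not converge, $L_\star-g_\star=\Gamma$ forever, and at every moment some EV could lower its cost by at least $\Gamma$.*

*In particular, convergence from a given rational profile is undecidable in this fixed game.*

By Theorem 2, the service rates of this game are necessarily exceptional.

### 5.1 A Station That Counts Its Visits

A *cell* is a station with $f(x)=x^2$, $g=-2$ and $\sigma=1$. It has three *residents* $X,Y,W$, which can use no other station. One further EV, a *courier*, can reach it. All four have battery level $1/4$, and their load intervals are
$$
I_X=I_Y=[-\tfrac18,\tfrac18],\qquad I_W=[-\tfrac18,0],\qquad I_{\rm courier}=[0,\tfrac18].
$$
Each day they update in the order $X$, $Y$, courier, $W$. The *signal* of the cell is the residents' total load $s$ at the courier's turn. Relative to taking load zero there, the courier can gain
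$$
G(s)=-\min_{0\le l\le1/8}\big[l^2+2ls+4l-\ln(1+4l)\big].
$$
This function is zero for $s\ge0$. For $s<0$ it is positive and strictly increasing in $|s|$. Moreover, $G(s)\le s^2<1$.

A *visit* starting on day $d$ means that the courier chooses the cell, with its optimal load, on days $d$ and $d+1$, and leaves on day $d+2$.

**Lemma 3.** *Let $M=41771753/9^5>700$. There is a rational $\eta>0$ with the following property. Suppose that initially the courier is elsewhere, $X$ and $W$ have load $0$, and $Y$ has load $y_0\in(0,\eta]$. Suppose that the courier uses the cell only in visits starting at least six days apart.*

*(a) If a visit starts on day $d$, the signal on day $d+2$ is positive.*

*(b) If exactly $r$ visits started before day $d$, all of them by day $d-6$, then the signal on day $d$ is $-8\theta\,81^{-d}M^ry_0$ for some $\theta\in[\frac12,2]$.*

*Proof.* See Appendix A.1. ∎

A cell thus drives its visitor away after two days, and later becomes more attractive relative to unvisited cells. The signal on a given day depends only on the courier's earlier choices, so the lemma can be used inductively.

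### 5.2 Simulation of the Counter Machine

Road congestion will coordinate the couriers, by means of the following lemma.

**Lemma 4.** *Let finitely many EVs be divided into groups. Give each EV a finite nonempty set of options, called lanes. Assign a station to each lane, with no station shared between groups. Prescribe a rational penalty $\omega(\lambda,\mu)\ge0$ for each unordered pair of lanes from different groups.*

*For every $B>0$ there is an acyclic network, with linear latencies having nonnegative rational coefficients, in which each lane is a route of its EV through its assigned station only. Moreover:*

*(a) If all these EVs use lanes, the travel cost of lane $\lambda$ is a common constant plus $\sum_\mu\omega(\lambda,\mu)$, summed over the lanes used in other groups.*

*(b) Whatever the others do, every other route of an EV has travel cost at least $B$ above that of each of its lanes.*

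*(c) Each station lies on a road of zero latency that is the only path between its endpoints.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 3.*

**The cells.** We arrange cells in twelve layers, indexed modulo 12. Layer 1 has a cell $(1,o)$ for each operation. Layers 2 and 3 have cells $(2,\tau)$ and $(3,\tau)$ for each transition. Every other layer $h$ has a cell $(h,p)$ for each state.

There are four couriers $V_0,\dots,V_3$. Courier $V_k$ has one lane for each cell in the layers $h\equiv k\pmod4$. Two cells of different couriers *conflict* if their layers differ by $5$, $6$ or $7$ modulo 12, or if they form one of the following pairs:

- $(h,p)$ and $(h+1,p')$, where $4\le h\le11$ and $p\ne p'$;
- $(0,p)$ and $(1,o)$, where no transition leaving $p$ has operation $o$;
- $(0,p)$ and $(2,\tau)$, where $\tau$ does not leave $p$;
- $(1,o)$ and $(2,\tau)$, where $\tau$ does not have operation $o$;
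- $(2,\tau)$ and $(3,\tau')$, where $\tau\ne\tau'$;
- $(3,\tau)$ and $(4,p)$, where $\tau$ does not enter $p$.

The lanes of conflicting cells have penalty 1.

**The suppliers.** Two further EVs $Z_0,Z_1$ have $\underline b=1$ and $b=\bar b=\Gamma+1$. Each has a lane to its own *home* station, whose ground load is zero.

A *placement* is a choice of one cell for each courier. Let
$$
c^*=\big((8,p_H),(9,p_H),(10,p_H),(11,p_H)\big).
$$
For every placement $c$ we create one *express lane* to $\star$. It has penalty $\Gamma^2+1$ with every courier lane whose cell is not in $c$. It belongs to $Z_0$ if $c\ne c^*$ and the layers of $c$ are $h-3,\dots,h$ for some odd $h$. Otherwise it belongs to $Z_1$. All remaining penalties are zero.

Apply Lemma 4 to the five groups $\{V_0\},\dots,\{V_3\},\{Z_0,Z_1\}$. The residents of a cell travel between the endpoints of its road. Choose $B$ larger than the range of the non-travel part of any cost, which is bounded independently of the network. Then every best response of a courier or supplier uses a lane.

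We omit the common travel constant from now on. A supplier at home has optimal load zero and cost $1$. If it is alone at $\star$ and uses the express lane of the current placement, the load $-\Gamma$ gives it cost
$$
1+\ln(\Gamma+1)-\Gamma^2\le1-\Gamma.
$$
On any other express lane its cost is at least $1+(\Gamma^2+1)-\Gamma^2=2$. In particular,
$$
\text{if both suppliers are at home, one of them can gain at least }\Gamma.\tag{4}
$$

**The equilibria.** By (4), every NE has a supplier at $\star$. Put $r=L_\star+\Gamma$. The derivative of such a supplier's cost in its load $l$ is $2r-1/(\Gamma+1+l)$. If $r>1/2$, this is positive, so $l=-\Gamma$ and $r\le0$. If $r\le0$, it is negative, so every supplier at $\star$ has load zero and $r=\Gamma$. Both cases are contradictory, which proves (i).

**The order and the initial profile.** The daily order is
$$
\text{all }X,\quad\text{all }Y,\quad V_0,\ V_2,\ Z_0,\ V_1,\ V_3,\ Z_1,\quad\text{all }W.
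$$
In $a^N$, the suppliers are at home and the couriers occupy $(8,p_0),\dots,(11,p_0)$. All loads are zero, except those of the residents $Y$ of the unoccupied cells. The four initially occupied cells therefore keep signal zero.

For each other cell $u$, define an offset $k_u$. It is the initial value of counter $\kappa$ if $u=(1,\kappa^+)$, it is $1$ if $u$ lies in layer 7, and it is $0$ otherwise. Give the resident $Y$ of $u$ a rational load in $[\varepsilon M^{k_u},2\varepsilon M^{k_u}]$, where $\varepsilon>0$ is so small that all these loads are at most $\eta$. Such a profile is computable from $N$.

The *score* of $u$ is $k_u$ plus the number of visits to $u$ so far. Since $\sqrt M>8$, we have the following rule among cells to which Lemma 3(b) applies:
$$
\text{a score advantage of at least }\tfrac12\text{ gives a strictly larger gain }G.\tag{5}
$$

**The simulation.** Let $\tau_r=(p_r,o_r,p_{r+1})$, $r=0,1,\dots$, be the run of $\mathfrak M$. Let $u_{-4},\dots,u_{-1}$ be the initially occupied cells. For each transition of the run, define
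$$
u_{12r}=(0,p_r),\quad u_{12r+1}=(1,o_r),\quad u_{12r+2}=(2,\tau_r),\quad u_{12r+3}=(3,\tau_r),
$$
and $u_{12r+h}=(h,p_{r+1})$ for $4\le h\le11$. Any four consecutive cells of this list are free of conflicts, and the four initial cells never recur.

We claim that, until $c^*$ is reached, the only lane changes are the following. For $t=0,1,\dots$, courier $V_{t\bmod4}$ moves from $u_{t-4}$ to $u_t$ on day $\lfloor t/2\rfloor+1$. Call this *move $t$*. Under this schedule each visit lasts two days, and each layer is entered once every six days, as Lemma 3 requires.

We prove the claim by induction on the updates. Call a cell of the updating courier *open* if it conflicts with none of the other three occupied cells. Its current cell is open, every cell would give it the same queueing cost, and $G<1$. It therefore chooses an open cell of largest gain.

*Case I: a courier at $u_t$ is not due to move.* Two of the other couriers occupy $u_{t-1}$ and $u_{t+1}$. These close layers $t+4$ and $t+8$. They also close every cell of layer $t$ other than $u_t$. In layers 0 and 3 this is done by $u_{t-1}$, and in the other layers by $u_{t+1}$. The courier stays.

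*Case II: move $t$ is due.* The other couriers occupy $u_{t-3},u_{t-2},u_{t-1}$, so layer $t+4$ is closed. The current cell $u_{t-4}$ offers gain zero, by Lemma 3(a) or because it is an initial cell. Lemma 3(b) applies to all other open cells, so they offer positive gains. By the list of conflicts, $u_t$ is the only such cell, with two exceptions.

- If $t\equiv1\pmod{12}$ and the current state is two-way, both $(1,\kappa^+)$ and $(1,\kappa^-)$ are open. The difference of their scores is the current value of counter $\kappa$, a half-integer. By (5), the courier follows the machine's rule.
- If $t\equiv7\pmod{12}$ and $u_t=(7,p)$, then $(3,\tau')$ is also open for every other transition $\tau'$ entering $p$. Each earlier visit to $(3,\tau')$ was followed, four moves later, by a visit to $(7,p)$. The offsets therefore give $(7,p)$ a score advantage of at least 1. By (5), the courier chooses $(7,p)$.

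*Case III: a supplier updates.* Supplier $Z_0$ updates after an even-numbered move, so the express lane of the current placement belongs to $Z_1$. Supplier $Z_1$ updates after an odd-numbered move, so that lane belongs to $Z_0$ unless the placement is $c^*$. The updating supplier stays at home.

This proves the claim. All choices of lane were strict, and optimal loads are unique.

If $\mathfrak M$ does not halt, the couriers change stations forever and the suppliers never leave home. Together with (4), this gives (iv).

If $\mathfrak M$ halts, the couriers reach $c^*$ by a move of $V_3$, and $Z_1$ immediately takes the express lane of $c^*$. From then on, a courier that left its cell would pay at least $\Gamma^2+1$ to gain less than 1. Both suppliers also strictly prefer their current lanes. No further station change occurs, so Theorem 1 gives (iii). Best responses remain unique, which completes (ii). ∎

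In the nonconvergent runs, a large reward for serving $\star$ is available at every moment. It is never available to the supplier whose turn has come.

## 6. Conclusions

The potential of the EV game does not by itself make the daily commute settle. With convex differentiable pricing, however, fair best responses can accumulate only at finitely many profiles, and these candidates do not depend on the service rates. Generic rates, or arbitrarily small random access fees, therefore ensure convergence. For exceptional rates, convergence can be undecidable, and a deficit that every equilibrium nearly eliminates can persist forever.

**Discussion and Future Directions:** Three questions remain open.

- How large is the number of rounds $T$ under the random fees of Remark 2, as a function of $\varepsilon$ and the size of the game?
- Does generic convergence extend to the prospect-theoretic game of [1]? Its costs need not be convex in the load, so the proof of Lemma 1 does not apply.
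- Is convergence decidable when all latencies are constant? Example 1 shows that it can still fail, but Theorem 3 uses road congestion to coordinate the couriers.

## Appendix

### A.1 Proof of Lemma 3

At a cell, the unconstrained optimal load $R(s)$ solves $2(s+l+2)=1/(\frac14+l)$. For small $s\ne0$, it lies strictly between $0$ and $-s$, and
$$
R(s)=-s/9+O(s^2).
$$
For small loads, $X$ and $Y$ respond with $R$, the courier with $\max(R,0)$, and $W$ with $\min(R,0)$.

Let $x_d,y_d$ be the loads of $X,Y$ at the end of day $d$. Let $v_d$ be the load of $W$ plus that of the courier, if present. Then
$$
x_d=R(y_{d-1}+v_{d-1}),\qquad y_d=R(x_d+v_{d-1}).
$$
Say that the cell is *at rest with value $y>0$* if, at the end of a day, the courier is absent, $W$ has load zero and $Y$ has load $y$. The next signal is then $-\frac8{81}y(1+O(y))$. If no visit starts, $W$ keeps load zero, and the cell is again at rest, with value $\frac1{81}y(1+O(y))$.

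Suppose instead that a visit starts, and number its days from 1. We claim that the signs of $x_d+y_d$ on days $1,\dots,6$ are $-,-,+,+,+,-$. These signs have the following consequences.

- On days 1 and 2, the courier takes $R(x_d+y_d)$. The total stays negative, so $W$ takes zero.
- On days 3, 4 and 5, the courier is absent at the turn of $W$, which takes $R(x_d+y_d)$.
- On day 6, $W$ takes zero.

Thus the sign on each day $d\le5$ gives $v_d=R(x_d+y_d)$. We verify the signs inductively. Up to errors $O(y^2)$,
$$
x_d=\frac{\alpha_d\,y}{9^{3d-2}},\qquad y_d=\frac{\beta_d\,y}{9^{3d-1}},\qquad x_d+y_d=\frac{\gamma_d\,y}{9^{3d-1}},
$$
where $\gamma_d=9\alpha_d+\beta_d$, $\ \alpha_{d+1}=\gamma_d-9\beta_d$, and $\beta_{d+1}=9\gamma_d-\alpha_{d+1}$. The values are:

| $d$ | $\alpha_d$ | $\beta_d$ | $\gamma_d$ |
|---|---:|---:|---:|
| 1 | −1 | 1 | −8 |
| 2 | −17 | −55 | −208 |
| 3 | 287 | −2159 | 424 |
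| 4 | 19855 | −16039 | 162656 |
| 5 | 307007 | 1156897 | 3919960 |
| 6 | −6492113 | 41771753 | −16657264 |

The last column proves the claim for all sufficiently small $y>0$. The signal on day 3 is $x_3+y_3>0$, which gives (a). After day 6 the cell is at rest with value $M81^{-6}y(1+O(y))$.

For small $y$, a day at rest and a six-day block each at least halve the value. The values at the starts of successive such periods therefore sum to at most $2y_0$. The product of all the error factors is thus $1+O(y_0)$, uniformly over the visit schedule and the day. For sufficiently small $\eta$, this gives (b). ∎

### A.2 Proof of Lemma 4

Give the groups distinct rational unit vectors in the plane, each with positive first coordinate. Represent each lane by a rational line in the direction of its group. Choose the lines distinct, with no three concurrent.

Take a rational $\rho>0$ such that all crossings lie in the open disc of radius $\rho$ about the origin. Truncate each line of direction $w$ to its points $\xi$ with $|\langle\xi,w\rangle|\le\rho$, and orient it along $w$. Lanes of different groups now cross exactly once, and lanes of the same group do not cross.

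Let $\Pi$ be the sum of all penalties, and let $D$ be a large integer. Build the network as follows.

- Each piece of a lane between consecutive crossings or endpoints becomes a road. Its constant latency is $D$ times its length, which is rational.
- The crossing of $\lambda$ and $\mu$ becomes one road, shared by both lanes, with latency $\omega(\lambda,\mu)x$.
- Each EV has its own origin. It is joined to the start of each of the EV's lanes $\lambda$ by a road of constant latency $\Pi-\sum_\mu\omega(\lambda,\mu)$.
- Each station lies on a separate road. The end of each lane is joined to the tail of its station's road. The head of that road is joined to the destination of the group. All these roads have zero latency.

The first coordinate increases along every piece, so the network is acyclic. Property (c) holds by construction. If all EVs use lanes, lane $\lambda$ costs $2\rho D+\Pi$, plus $\omega(\lambda,\mu)$ for each crossing lane $\mu$ in use. This is (a).

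Every route of an EV with direction $w$ runs from the start of one of its lanes to the end of a lane of its group. Its displacement along $w$ is therefore $2\rho$. If the route is not one of its lanes, it contains a piece with a different direction. There are finitely many pieces, so the length of such a piece exceeds its projection on $w$ by at least a constant $\zeta>0$.

Such a route costs at least $D(2\rho+\zeta)$. A lane costs at most $2\rho D+(n+1)\Pi$, where $n$ is the number of EVs. Choosing $D\zeta\ge(n+1)\Pi+B$ proves (b). ∎
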